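# Tempered EM with Extra Classes Competes with the Best Naive Bayes Model, for Two or for Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give global guarantees for Expectation-Maximization in the Naive Bayes model without assuming that the data come from the model. The algorithm is tempered EM with $m$ classes, and the benchmark is the best model with $k$ classes. For two features, which is the setting of probabilistic latent semantic analysis, we show that the algorithm converges to a log-likelihood at most $\varepsilon$ below the benchmark. This holds for every positive data distribution and almost every start in an explicit neighborhood of the uninformative model. The temperature and $m$ depend only on $k$ and $\varepsilon$, and not on the alphabet sizes. Our bound on $m$ is doubly exponential in $k$, and drops to $\exp(\mathrm{poly}(k/\varepsilon))$ for a variant that smooths one feature. With $n\ge 32k\log k/\varepsilon^2$ features, $\exp(\mathrm{poly}(k/\varepsilon))$ classes and a suitable temperature give error $\varepsilon$ per feature. For the unsmoothed algorithm, the two-feature guarantee fails without tempering, requires $m>e^{\sqrt k/2}$, and does not extend to three features. Our results concern the limit of the iteration and do not bound the number of steps.

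## 1 Introduction

The *Expectation-Maximization (EM)* algorithm [DLR77] is usually applied to data that its model describes only roughly. Its global theory, in contrast, mostly concerns data generated by the model. Global convergence is known for balanced mixtures of two Gaussians [XHM16, DTZ17], for Gaussian trees with one latent node [DDK22], and for over-parameterized gradient EM on well-separated Gaussian mixtures [ZXFD25]. Three Gaussians already produce bad local maxima [JZB+16]. A recent analysis that drops the generative assumption [Gho26] needs separation and a suitable initialization.

For the *Naive Bayes model*, Daskalakis, Tzamos and Zampetakis [DTZ18] proved global convergence with two balanced classes and binary features, provided that there are two features or that the features are conditionally i.i.d. They also found that EM on small iterates performs power iteration, which they called "Power EM" and used for pre-training. The escape of two-class EM from one-cluster regions is studied in [ZPT19].

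With large alphabets and more classes, the two-feature case is already rich. It is *probabilistic latent semantic analysis* [Hof99], or equivalently nonnegative matrix factorization under Kullback–Leibler loss, and exact optimization is NP-hard [Vav09]. The guarantees of [AR15] for EM-like algorithms in topic models assume a generative model with structured topics and a special initialization.

In this paper we ask whether EM, started near the uninformative model, can compete with the best $k$-class model on *arbitrary* data. We allow two familiar devices. The first is to fit more than $k$ classes. The second is *tempering* [UN98], in which the E-step raises the posterior to a power $\beta<1$ and renormalizes it. Tempered EM is the update that Hofmann proposed for the two-feature model [Hof99, Eq. (9)].

**Our Results.** A distribution is *positive* if it has no zero entry. None of our bounds depends on its smallest entry. The *uninformative model* gives each class the same weight and the marginals of the data. The *admissible* starts, defined in Section 2.1, form an explicit neighborhood of it. Throughout, $k\ge2$ and $0<\varepsilon\le1$.

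**Theorem 1 (Two Features).** *There are $\beta<1$ and $m_0$, depending only on $k$ and $\varepsilon$, such that the following holds for every positive distribution on two features and every $m\ge m_0$. From almost every admissible start, tempered EM with $m$ classes converges to a model whose log-likelihood is at most $\varepsilon$ below that of the best $k$-class model.*

In particular, if the positive distribution is itself a $k$-class model, the limit is within Kullback–Leibler divergence $\varepsilon$ of it. No separation, anchor words or identifiability are needed. Ordinary EM never lowers the likelihood, so the guarantee persists if tempered EM is used only for pre-training.

Our $m_0$ in Theorem 1 is doubly exponential in $k$. Smoothing removes one exponential.

**Theorem 2 (Smoothing).** *Suppose that the M-step smooths the first feature toward its marginal, with the matching E-step correction of Section 2.1. Then Theorem 1 holds with $m_0=\exp(O(k^4\log k/\varepsilon^8))$.*

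**Theorem 3 (Many Features).** *Consider a positive distribution on $n\ge32k\log k/\varepsilon^2$ features. Run tempered EM with $m\ge\exp(300k^3\log k/\varepsilon^3)$ classes and a suitable $\beta=\beta(n,k,\varepsilon)$. From almost every admissible start, it converges to a model whose log-likelihood per feature is at most $\varepsilon$ below that of the best $k$-class model.*

The main restrictions in Theorem 1 cannot be removed.

**Theorem 4 (Limits).** *For the unsmoothed algorithm and $\varepsilon=0.1$, the conclusion of Theorem 1 fails for every $m\ge2$ when $\beta=1$, and for every $\beta$ when $2\le m\le e^{\sqrt k/2}$. With three features and $k\ge 4$, it fails for every $m\ge2$ and every $\beta<1$.*

Since the data are arbitrary, the results also apply to samples.

**Theorem 5 (Finite Samples).** *Consider any distribution on two features with $K$ values each, and $O_{k,\varepsilon}(K\log^3K)$ samples from it. Run tempered EM with suitable $\beta$ and $m$ from a random admissible start, mixing a little of the uniform distribution into its input and its output. With probability $0.99$, the population log-likelihood of the result is at most $\varepsilon$ below that of the best $k$-class model.*

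Theorems 1–5 are stated with explicit parameters as Theorems 7–11.

The proofs rest on a dichotomy. If the classes overlap little, tempering charges a large entropy cost. The algorithm can afford this cost only if it already beats every $k$-class model. Otherwise a typical class shares its data with many others, and moving it barely changes the fitted distribution. A small perturbation of such a class undergoes Power EM on that class's share of the data, so it grows unless the features are weakly correlated there. We then show that a fixed point with weak correlations inside its classes is nearly optimal.

Several ideas here have earlier sources. That a cluster splits when a covariance eigenvalue exceeds the temperature is the basis of deterministic annealing [RGF90]. The dichotomy is in the spirit of weak regularity [FK99], and redundancy is used to pass from local to global optimality in [BM03]. We exclude unstable limits as in [LSJR16]. What is new, to our knowledge, is a guarantee for EM against the global optimum on arbitrary data, with a number of classes independent of the size of the data.

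Our values of $m$ are far beyond practical ones. We do not recover parameters or bound the number of iterations, and we do not settle the global convergence of ordinary EM with exactly two classes.

## 2 Preliminaries

Let $\boldsymbol X=(X_1,\dots,X_n)$, with $n\ge2$, have a positive distribution $P$ on a product of finite sets. Write $P_i$ for its marginals. Logarithms are natural, $H$ and $I$ denote entropy and mutual information, and $H_2$ is the binary entropy function.

A model $\theta$ with $m$ classes consists of weights $w_c$ and feature distributions $a_{c,i}$. It defines $Q_\theta(\boldsymbol x)=\sum_cw_c\prod_ia_{c,i}(x_i)$. We put $\alpha_{c,i}=a_{c,i}/P_i$ and shift the log-likelihood by a constant:
$$L(\theta)=\mathbb E\log\sum_cw_c\prod_i\alpha_{c,i}(X_i).$$
Let $L_k^*$ be the maximum of $L$ over models with $k$ classes.

A *label* is a finite random variable jointly distributed with $\boldsymbol X$. For a label $Z$, let
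$$J(Z)=\sum_iI(X_i;Z)-I(\boldsymbol X;Z).$$
We will often use the Gibbs variational inequality. For nonnegative functions $u_z$ of a random variable $V$,
$$\mathbb E\log\sum_zu_z(V)\ \ge\ \mathbb E\log u_Z(V)+H(Z\mid V),\tag{2.1}$$
with equality if $\Pr[Z=z\mid V]\propto u_z(V)$.

**Lemma 1.** *There is a label $Z$ with at most $k$ values such that $L_k^*\le J(Z)\le(n-1)\log k$.*

### 2.1 The Tempered Update

Write $\beta=1/(1+\lambda)$, and let $\eta\in[0,1]$ be a smoothing parameter. We take $\lambda>0$ except in Section 6. The *score* of class $c$ is
$$s_c(\boldsymbol x)=\log w_c+\sum_i\log\alpha_{c,i}(x_i)-\eta\,\mathrm{KL}(P_1\|a_{c,1}).$$

**Tempered EM $(m,\lambda,\eta)$.** Start from positive parameters and repeat:

1. Set $r_c(\boldsymbol x)=e^{\beta s_c(\boldsymbol x)}/\sum_{c'}e^{\beta s_{c'}(\boldsymbol x)}$. Let $C$ be the label with $\Pr[C=c\mid\boldsymbol X]=r_c(\boldsymbol X)$.
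2. Let $p_{c,i}$ be the law of $X_i$ given $C=c$. Set $w_c=\Pr[C=c]$, $a_{c,1}=(p_{c,1}+\eta P_1)/(1+\eta)$, and $a_{c,i}=p_{c,i}$ for $i\ge2$.

For $\eta=0$ this is the usual tempered EM, and for $\lambda=\eta=0$ it is ordinary EM. As in [NH98], it is coordinate ascent on a free energy, here
$$F(\theta)=(1+\lambda)\,\mathbb E\log\sum_ce^{\beta s_c(\boldsymbol X)}-\lambda\log m .$$

We call a positive start *admissible* if $F(\theta)\ge-1$. The uninformative model has $F=0$. Any start with all $w_c\ge e^{-1/2}/m$ and all $\alpha_{c,i}\ge e^{-1/(4n)}$ is admissible, because its scores are at least $-\log m-1$. "Almost every" refers to Lebesgue measure on the product of parameter simplices.

Write $\mathbb E_c$ for expectation given $C=c$. We measure how little the classes overlap by
$$\Delta=\log m-H(C\mid\boldsymbol X),\qquad \kappa=\mathbb E\sum_cr_c(\boldsymbol X)^2 .$$
At a fixed point, $\kappa=\sum_cw_c\,\mathbb E_c r_c$.

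**Lemma 2 (Dichotomy).** *The iteration never decreases $F$. If $F(\theta)\ge-1$, then either $L(\theta)>L_k^*$ or*
$$\Delta\le\frac{(n-1)\log k+1}{\lambda}\qquad\text{and}\qquad\kappa\le\frac{\Delta+\log2}{\log m}.\tag{2.2}$$

Lemmas 1 and 2 are proved in Appendix A.

## 3 Power EM Inside Every Class

Let $h_c$ be $\beta s_c$ minus its average over the classes. For $\eta=0$ and small $h$ we have $r_c=(1+h_c)/m+O(\|h\|^2)$, so one iteration gives
$$h_c'=\beta\Big(\mathbb Eh_c+\sum_i\big(\mathbb E[h_c\mid X_i]-\mathbb Eh_c\big)\Big)+O(\|h\|^2).\tag{3.1}$$
This is the Power EM iteration of [DTZ18], damped by $\beta$. A similar iteration acts inside each class at every fixed point. The next theorem says that EM almost never stops where that iteration expands.

**Theorem 6.** *Let $P$ be positive and $\lambda>0$. From every positive start, Tempered EM converges to a fixed point with positive parameters. For almost every start, the limit has the following property. For every class $c$ and every function $v(\boldsymbol x)=\sum_iv_i(x_i)$ with all $\mathbb E_cv_i=0$,*
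$$\mathbb E_c\big[(1-r_c)v^2\big]\le(1+\lambda)\Big(\sum_i\mathbb E_cv_i^2+\eta\,\mathbb Ev_1^2\Big).\tag{3.2}$$

The proof is in Appendix B. If $\lambda$, $\eta$ and $r_c$ are small, then (3.2) says that, within the class, the variance of a sum barely exceeds the sum of the variances.

## 4 Two Features Convergence

For $n=2$ we write $(X,Y)$ for $(X_1,X_2)$ and $(\alpha_c,\gamma_c)$ for $(\alpha_{c,1},\alpha_{c,2})$. Inequality (3.2) gives the following bound on covariances.

**Lemma 3.** *Consider a fixed point that satisfies (3.2) and $\kappa\le\lambda$. For each class, let $f_c(X)$ and $g_c(Y)$ be $\mathbb R^d$-valued functions, and put $\tilde f_c=f_c-\mathbb E_cf_c$ and $\tilde g_c=g_c-\mathbb E_cg_c$. Suppose that, for every $c$, we have $\|\tilde f_c\|^2\le M_f$ and $\|\tilde g_c\|^2\le M_g$ pointwise, and $\mathbb E\|\tilde f_c\|^2\le M_f'$. Then*
$$\sum_cw_c\,\mathbb E_c\langle\tilde f_c,\tilde g_c\rangle\le\sqrt{\big(3\lambda M_f+(1+\lambda)\eta M_f'\big)\cdot3\lambda M_g}.$$

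To use it, we compress $X$ into a summary with boundedly many values that predicts $Y$ almost as well as the best $k$-class model. By Lemma 3, the summary is nearly independent of $Y$ inside each class. The fixed point equations then force the classes to predict almost as well as the summary.

**Theorem 7.** *Let $P$ be a positive distribution on two features, and let*
$$\eta=0,\qquad0<\lambda\le(\varepsilon/13)^{2k},\qquad\log m\ge(\log k+2)/\lambda^2 .$$
*From almost every admissible start, Tempered EM converges to a model $\theta$ with $L(\theta)\ge L_k^*-\varepsilon$.*

Lemma 3 and Theorem 7 are proved in Appendix C.

### 4.1 Fewer Classes via Smoothing

The summary above takes exponentially many values, which is why $\lambda$ is so small. Smoothing keeps every $\alpha_c$ bounded below. This lets us test each class directly against the $k$ classes of the benchmark.

**Theorem 8.** *Let $P$ be a positive distribution on two features, and let*
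$$\eta=\frac\varepsilon4,\qquad0<\lambda\le\frac{\varepsilon^4}{2000k^2},\qquad\log m\ge(\log k+2)/\lambda^2 .$$
*From almost every admissible start, Tempered EM converges to a model $\theta$ with $L(\theta)\ge L_k^*-\varepsilon$.*

The proof is in Appendix D.

## 5 Many Features Convergence

Suppose that, inside a class, some label is still informative about a constant fraction of the features. Then a sum of functions of single features has variance of order $n$ times the sum of their variances. Inequality (3.2) rules this out even when $\lambda$ is a small multiple of $n$. At such a temperature, the bounds of Lemma 2 do not depend on $n$.

**Theorem 9.** *Let $P$ be a positive distribution on $n\ge32k\log k/\varepsilon^2$ features, and let*
$$\eta=0,\qquad\lambda=\frac{\varepsilon n}{4k},\qquad\log m\ge\frac{300k^3\log k}{\varepsilon^3}.$$
*From almost every admissible start, Tempered EM converges to a model $\theta$ with $L(\theta)\ge L_k^*-\varepsilon n$.*

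The proof is in Appendix E.

## 6 Cases of Failure

At high temperature, Power EM does not amplify weak correlations. At low temperature, all classes but one can be wasted on rare symbols. With three features, the dependence may be invisible to pairs.

**Theorem 10.** *Let $\eta=0$ and $m\ge2$. In each of the following cases there is a positive distribution, and a nonempty open set of admissible starts from which $\limsup_tL(\theta^{(t)})<L_k^*-0.1$:*

1. *$n=2$ and $\lambda=0$;*
2. *$n=2$, $\lambda\ge0$ and $m\le e^{\sqrt k/2}$;*
3. *$n=3$, $\lambda>0$ and $k\ge4$.*

The proof is in Appendix F. In case 1, and in case 2 with small $\lambda$, our bad starts are admissible but not close to the uninformative model. These cases do not exclude a guarantee for a smaller set of starts.

## 7 Convergence with Finite Samples

Let $P$ now be any distribution on $\{1,\dots,K\}^2$, possibly with zeros, and let $U$ be the uniform distribution. Given $N$ independent samples, let $\hat P$ be their empirical distribution mixed with $U$, where $U$ has weight $1/N$.

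**Theorem 11.** *Let $\varepsilon\le1/2$, and choose $(m,\lambda,\eta)$ as in Theorem 7 or 8 with $k+1$ in place of $k$. Run Tempered EM on $\hat P$ from a random admissible start that has a density, and let $\hat Q$ be the limiting distribution. There is an absolute constant $C_0$ such that, if $N\ge C_0\,mK\log^3(mK/\varepsilon)/\varepsilon^2$, then with probability at least $0.99$,*
$$\mathbb E_P\log\big((1-\varepsilon)\hat Q+\varepsilon U\big)\ge\max_{Q\text{ with }k\text{ classes}}\mathbb E_P\log Q-7\varepsilon .$$

The proof is in Appendix G.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Draw $Z$ from the posterior of an optimal $k$-class model. Equality in (2.1) gives
$$L_k^*=\mathbb E\log w_Z+\sum_i\mathbb E\log\alpha_{Z,i}(X_i)+H(Z\mid\boldsymbol X)\le-H(Z)+\sum_iI(X_i;Z)+H(Z\mid\boldsymbol X)=J(Z).$$
Since $I(\boldsymbol X;Z)\ge I(X_1;Z)$ and each $I(X_i;Z)\le\log k$, we have $J(Z)\le(n-1)\log k$. ∎

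*Proof of Lemma 2.* By (2.1), $F(\theta)$ is the maximum over $m$-valued labels $C$ of
$$\mathbb Es_C(\boldsymbol X)+(1+\lambda)H(C\mid\boldsymbol X)-\lambda\log m,$$
and the E-step attains this maximum. The M-step maximizes the same expression over $\theta$. Hence $F$ never decreases.

For the label of the E-step, (2.1) also gives
$$L(\theta)\ge\mathbb E\log\sum_ce^{s_c}\ge\mathbb Es_C+H(C\mid\boldsymbol X)=F(\theta)+\lambda\Delta .$$
If $L(\theta)\le L_k^*$, the bound on $\Delta$ follows from Lemma 1.

Any distribution $r$ on $m$ points satisfies $H(r)\le\log2+(1-\max_cr_c)\log m$. Therefore
$$\sum_cr_c^2\le\max_cr_c\le\frac{\log m-H(r)+\log2}{\log m}.$$
Taking expectations gives the bound on $\kappa$. ∎

## B Proof of Theorem 6

**Step 1: the EM map.** Call a function *additive* if it is a sum of functions of single features. Let $\mathcal H$ be the space of $m$-tuples $h=(h_c)$ of additive functions with $\sum_ch_c=0$. Each $h\in\mathcal H$ defines a label $C$ by $r_c\propto e^{h_c}$. Put $A(h)=\mathbb E\log\sum_ce^{h_c(\boldsymbol X)}$. Its Hessian is the quadratic form
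$$\nabla^2A(h)[V]=\mathbb E\,\mathrm{Var}\big(V_C(\boldsymbol X)\mid\boldsymbol X\big),$$
which is positive definite on $\mathcal H$ because $P$ is positive.

The gradient $\mu=\nabla A(h)$ is the functional $V\mapsto\mathbb EV_C(\boldsymbol X)$. We identify it with the tables $\mu_{c,i}(x)=\Pr[C=c,X_i=x]=w_cp_{c,i}(x)$. This identifies the dual of $\mathcal H$ affinely with the space of tables for which $\sum_c\mu_{c,i}=P_i$ and $\sum_x\mu_{c,i}(x)$ does not depend on $i$.

For fixed $\theta$, the quantity $\mathbb Es_C(\boldsymbol X)$ is affine in $\mu$. For positive tables, let $\Omega(\mu)$ be its maximum over $\theta$. With $\eta_1=\eta$ and $\eta_i=0$ for $i\ge2$,
$$\Omega(\mu)=\sum_cw_c\log w_c+\sum_{c,i}w_c(1+\eta_i)\,\mathrm{KL}\Big(\frac{p_{c,i}+\eta_iP_i}{1+\eta_i}\,\Big\|\,P_i\Big).$$
This function is convex and analytic. If a direction $\dot\mu$ changes $w$ and $p$ at rates $\dot w$ and $\dot p$, then
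$$\nabla^2\Omega[\dot\mu]=\sum_c\frac{\dot w_c^2}{w_c}+\sum_{c,i,x}\frac{w_c\,\dot p_{c,i}(x)^2}{p_{c,i}(x)+\eta_iP_i(x)},\tag{B.1}$$
which is positive definite.

The gradient of $\Omega$ is the tuple of scores of the maximizer, centered over $c$. In the coordinates $h$ of Section 3, one iteration is therefore
$$T(h)=\beta\,\nabla\Omega(\nabla A(h)),\qquad DT=\beta\,\nabla^2\Omega\,\nabla^2A .$$
So $T$ is an analytic local diffeomorphism of $\mathcal H$, and the eigenvalues of $DT$ are real and positive.

**Step 2: the iterates are bounded.** We write $\asymp$ for equality up to positive factors that are bounded above and below independently of time. Consider the parameters after any M-step. We have $e^{-\eta\mathrm{KL}(P_1\|a_{c,1})}\asymp1$, since either $\eta=0$ or $\alpha_{c,1}\ge\eta/(1+\eta)>0$.

For each $\boldsymbol x$, some class had $r_c(\boldsymbol x)\ge1/m$ in the preceding E-step. For that class, $w_c$ and all $p_{c,i}(x_i)$ are at least $P(\boldsymbol x)/m$. Hence $\sum_ce^{\beta s_c(\boldsymbol x)}\asymp1$, and the next E-step has
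$$P(\boldsymbol x)r_c(\boldsymbol x)\asymp w_c^\beta\prod_ia_{c,i}(x_i)^\beta .$$
Summing and using $\sum_xa_{c,i}(x)^\beta\asymp1$, we get $w_c'\asymp w_c^\beta$ and $p_{c,i}'(x)\asymp a_{c,i}(x)^\beta$.

Thus every parameter $\xi$ satisfies $\xi^{(t+1)}\ge c_0(\xi^{(t)})^\beta$ for all $t\ge1$ and some $c_0>0$. By induction, $\xi^{(t)}\ge\min(\xi^{(1)},c_0^{1/(1-\beta)})$. So $h^{(t)}$ stays in a ball.

**Step 3: the iterates converge.** With $\mu=\nabla A(h)$, define the analytic function
$$\phi(h)=\Omega(\mu)-(1+\lambda)\big(\langle\mu,h\rangle-A(h)\big).$$
Let $h'=T(h)$. Differentiating gives $\nabla\phi(h)=(1+\lambda)\nabla^2A(h)(h'-h)$, and convexity of $\Omega$ gives
$$\phi(h')-\phi(h)\ge(1+\lambda)\big(A(h')-A(h)-\langle\mu,h'-h\rangle\big).$$
On a ball, $A$ is strongly convex with bounded Hessian. So, for some $c_1,c_2>0$, the iterates satisfy
$$\phi(h')-\phi(h)\ge c_1\|h'-h\|^2\ge c_2\|\nabla\phi(h)\|\,\|h'-h\| .$$

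Theorem 3.2 of [AMA05] states that a bounded sequence converges if an analytic function increases along it by at least a constant times the gradient norm times the step length, and stays constant only on steps of length zero. Hence $h^{(t)}$ converges to a fixed point of $T$, and the parameters converge to a positive fixed point.

**Step 4: almost every limit is stable.** Call a fixed point *unstable* if $DT$ has an eigenvalue larger than $1$ there. By the center-stable manifold theorem [Shu87, Theorem III.7], such a point has an open neighborhood for which the points whose forward orbits stay inside lie in a $C^1$ disc of positive codimension.

Countably many of these neighborhoods cover all unstable fixed points. An orbit that converges to an unstable point eventually stays in one of them. Preimages of null sets under a local diffeomorphism are null, so such orbits start in a null subset of $\mathcal H$.

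The map $\theta\mapsto(s_c)$ is a diffeomorphism onto the tuples of additive functions modulo a common constant. Indeed, the dependence of $s_c$ on $x_i$ determines $a_{c,i}$, and the remaining constants determine $w$. Hence $\theta\mapsto h$ is a submersion, and the corresponding set of starts is null as well.

**Step 5: stability implies (3.2).** If all eigenvalues of $DT$ are at most $1$, then $\beta\nabla^2A\preceq(\nabla^2\Omega)^{-1}$. Let $V$ have $v$ in position $c$ and zero elsewhere. Centering $V$ over the classes changes neither $\nabla^2A[V]$ nor any $\langle\dot\mu,V\rangle$. We have
$$\nabla^2A[V]=\mathbb E\big[r_c(1-r_c)v^2\big]=w_c\,\mathbb E_c\big[(1-r_c)v^2\big].$$
Since $\mathbb E_cv_i=0$, we also have $\langle\dot\mu,V\rangle=w_c\sum_{i,x}\dot p_{c,i}(x)v_i(x)$. Using (B.1) and maximizing each term separately,
$$(\nabla^2\Omega)^{-1}[V]=\max_{\dot\mu}\big(2\langle\dot\mu,V\rangle-\nabla^2\Omega[\dot\mu]\big)\le w_c\sum_{i,x}\big(p_{c,i}(x)+\eta_iP_i(x)\big)v_i(x)^2 .$$
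Dividing by $\beta w_c$ gives (3.2). ∎

## C Proofs of Lemma 3 and Theorem 7

*Proof of Lemma 3.* For $t>0$, apply (3.2) to each coordinate of $t\tilde f_c+\tilde g_c/t$ and add. Bound the terms containing $r_c$ by means of $\|t\tilde f_c+\tilde g_c/t\|^2\le2t^2M_f+2t^{-2}M_g$. With $\rho_c=\lambda+2\mathbb E_cr_c$, this gives
$$2\,\mathbb E_c\langle\tilde f_c,\tilde g_c\rangle\le t^2\big(\rho_cM_f+(1+\lambda)\eta M_f'\big)+t^{-2}\rho_cM_g .$$
Average with weights $w_c$, use $\sum_cw_c\rho_c=\lambda+2\kappa\le3\lambda$, and optimize $t$. ∎

*Proof of Theorem 7.* By Theorem 6 and Lemma 2, for almost every admissible start the limit $\theta$ is a positive fixed point that satisfies (3.2) and $F(\theta)\ge-1$. If $L(\theta)>L_k^*$ we are done. Otherwise (2.2) and the choice of $m$ give $\kappa\le\lambda$. Since $\eta=0$, (2.1) gives $L(\theta)\ge J(C)$, so it suffices to bound $J(C)$.

**Step 1: comparison with any summary.** We claim that every function $B$ of $X$ satisfies
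$$J(C)\ge I(B;Y)-I(B;Y\mid C).\tag{C.1}$$
For each $x$, consider the following concave function of a probability vector $\sigma$:
$$\Gamma_x(\sigma)=(1+\lambda)\,\mathbb E\Big[\log\sum_c\big(\sigma_c\gamma_c(Y)\big)^\beta\,\Big|\,X=x\Big].$$
Let $\sigma_c(x)=w_c\alpha_c(x)=\Pr[C=c\mid X=x]$. At $\sigma(x)$, every partial derivative of $\Gamma_x$ equals $\mathbb E[r_c\mid X=x]/\sigma_c(x)=1$. So $\sigma(x)$ maximizes $\Gamma_x$ on the simplex.

Compare $\sigma(X)$ with the vector $(\Pr[C=c\mid B])_c$ and take expectations. Apply (2.1) with equality for $V=(X,Y)$ on the first side, and as an inequality for $V=(B,Y)$ on the second. After cancelling $\mathbb E\log\gamma_C(Y)$, we get
$$-H(C\mid X)+(1+\lambda)H(C\mid X,Y)\ge-H(C\mid B)+(1+\lambda)H(C\mid B,Y).$$
Since $H(C\mid B,Y)\ge H(C\mid X,Y)$, it follows that $I(C;Y\mid X)\le I(C;Y\mid B)$. Hence
$$J(C)=I(C;Y)-I(C;Y\mid X)\ge I(C;Y)-I(C;Y\mid B)=I(B;Y)-I(B;Y\mid C).$$

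**Step 2: a good summary.** Let $Z$ be the label of Lemma 1 and $t=\lceil2k/\varepsilon\rceil$. Define $B=(B_z)_z$ by $B_z=\lceil t\Pr[Z=z\mid X]\rceil$. Its entries are nonnegative integers with sum at most $t+k$. The number of its values is therefore at most
$$\binom{t+2k}{k}\le\Big(\frac{e(t+2k)}{k}\Big)^k\le R:=(13/\varepsilon)^k .$$
Given $B$, the function $y\mapsto\sum_zB_z\Pr[Y=y\mid Z=z]/(t+k)$ has total mass at most $1$. Its expected logarithm at $Y$ is thus at most $-H(Y\mid B)$. By (2.1),
$$I(B;Y)\ge\mathbb E\log\sum_z\Pr[z\mid X]\frac{\Pr[Y\mid z]}{P_2(Y)}-\log\frac{t+k}t\ge J(Z)-\frac\varepsilon2\ge L_k^*-\frac\varepsilon2 .$$

**Step 3: the summary says little about $Y$ inside a class.** Let $\delta$ be the expected total variation distance between the law of $B$ given $(C,Y)$ and its law given $C$. For each value $b$, put
$$f_{c,b}=\mathbf 1\{B=b\},\qquad g_{c,b}(y)=\mathbf 1\big\{\Pr[b\mid c,y]>\Pr[b\mid c]\big\}.$$
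Then $\delta=\sum_cw_c\mathbb E_c\langle\tilde f_c,\tilde g_c\rangle$. Lemma 3 applies with $M_f=M_f'=2$ and $M_g=R$. Since $\lambda\le R^{-2}$ and $R\ge169$, it gives $\delta\le3\lambda\sqrt{2R}\le1/R$.

By maximal coupling and Fano's inequality, two laws on at most $R$ points at total variation distance $u$ have entropies within $u\log R+H_2(u)$ of each other. By concavity,
$$I(B;Y\mid C)\le\delta\log R+H_2(\delta)\le\frac{2\log R+1}R\le R^{-1/2}\le\frac\varepsilon{13}.$$
Together with (C.1) and Step 2, this proves the theorem. ∎

## D Proof of Theorem 8

As in Appendix C, we may assume that $\theta$ is a positive fixed point that satisfies (3.2) and $\kappa\le\lambda$. Put $\omega_c=w_ce^{-\eta\mathrm{KL}(P_1\|a_{c,1})}$ and
$$W(x,y)=\sum_c\big(\omega_c\alpha_c(x)\gamma_c(y)\big)^\beta,\qquad W_0(y)=\sum_c\big(\omega_c\gamma_c(y)\big)^\beta .$$
The form of the E-step gives the identity
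$$\frac{W_0(y)}{W(x,y)}=\sum_c\frac{r_c(x,y)}{\alpha_c(x)^\beta}.\tag{D.1}$$

**Step 1: a lower bound on the likelihood.** Apply (2.1) with equality to $W$ and as an inequality to $W_0$. This gives
$$\mathbb E\log(W/W_0)\le\beta\,\mathbb E\log\alpha_C(X)-I(C;X\mid Y).$$
Since $w_c\gamma_c(y)=\Pr[C=c\mid Y=y]$, (2.1) also gives
$$L(\theta)\ge\mathbb E\log\alpha_C(X)-I(C;X\mid Y).$$
By concavity of the logarithm, $\mathbb E\log\alpha_C(X)\ge I(X;C)/(1+\eta)\ge0$. Hence $L(\theta)\ge\mathbb E\log(W/W_0)$.

**Step 2: a bounded version of the benchmark.** Let $Z$ be the label of Lemma 1, let $\pi_z=\Pr[Z=z]$, and let $\tau=\varepsilon/(2k)$. Define
$$\varphi_z(x)=\frac{\Pr[Z=z\mid X=x]}{\max(\pi_z,\tau)},\qquad g_z(y)=\Pr[Z=z\mid Y=y],\qquad u=\sum_z\varphi_zg_z .$$
Then $0\le\varphi_z\le1/\tau$ and $\mathbb E\varphi_z\le1$. By (2.1),
$$\mathbb E\log u\ge J(Z)-\sum_{z:\,\pi_z<\tau}\pi_z\log\frac\tau{\pi_z}\ge L_k^*-\frac{k\tau}e\ge L_k^*-\frac\varepsilon5 .$$
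Put $f_{c,z}=\varphi_z/\alpha_c^\beta$. Step 1, Jensen's inequality and (D.1) give
$$L_k^*-\frac\varepsilon5-L(\theta)\le\log\mathbb E\frac{uW_0}W=\log\sum_cw_c\,\mathbb E_c\langle f_c,g\rangle .\tag{D.2}$$

**Step 3: the means.** We have $p_{c,1}\le(1+\eta)P_1\alpha_c$ and $\mathbb E\alpha_c=1$. By Hölder's inequality,
$$\mathbb E_cf_{c,z}\le(1+\eta)\,\mathbb E\big[\alpha_c^{1-\beta}\varphi_z\big]\le(1+\eta)\big(\mathbb E\varphi_z^{1+\lambda}\big)^\beta\le(1+\eta)\tau^{-\lambda}\le e^{0.3\varepsilon}.$$
The last step uses $\lambda\log(1/\tau)\le\lambda/\tau\le\varepsilon/2000$. Since $g$ is a probability vector, $\langle\mathbb E_cf_c,\mathbb E_cg\rangle\le e^{0.3\varepsilon}$.

**Step 4: the covariances.** Smoothing gives $\alpha_c^{-\beta}\le(1+\eta)/\eta\le5/\varepsilon$. Hence
$$0\le f_{c,z}\le\frac{10k}{\varepsilon^2},\qquad\mathbb E\tilde f_{c,z}^2\le\mathbb Ef_{c,z}^2+(\mathbb E_cf_{c,z})^2\le\frac{25}{\varepsilon^2\tau}+4\le\frac{52k}{\varepsilon^3}.$$
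So Lemma 3 applies with $M_f=100k^3/\varepsilon^4$, $M_f'=52k^2/\varepsilon^3$ and $M_g=2$. By the choice of $\lambda$ and $\eta$, we have $3\lambda M_f+(1+\lambda)\eta M_f'\le15k^2/\varepsilon^2$. Therefore
$$\sum_cw_c\,\mathbb E_c\langle\tilde f_c,\tilde g_c\rangle\le\sqrt{90\lambda k^2/\varepsilon^2}\le\varepsilon/4 .$$

By Steps 3 and 4, the right side of (D.2) is at most $\log(e^{0.3\varepsilon}+\varepsilon/4)\le0.55\varepsilon$. Thus $L(\theta)\ge L_k^*-0.75\varepsilon$. ∎

## E Proof of Theorem 9

Again we may assume that the limit is a positive fixed point that satisfies (3.2) and (2.2). Since $(n-1)\log k+1\le2n\log k$, our parameters give
$$\Delta\le\frac{8k\log k}\varepsilon\le\frac{\varepsilon n}4,\qquad\kappa\le\frac{9k\log k}{\varepsilon\log m}\le\frac{\varepsilon^2}{32k^2}.$$

Let $Z$ be the label of Lemma 1, taken independent of $C$ given $\boldsymbol X$. Fix a class $c$ and a value $z$ of positive probability, and write
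$$\psi=\Pr[Z=z\mid\boldsymbol X],\qquad\pi=\mathbb E_c\psi,\qquad v_i=\mathbb E_c[\psi\mid X_i]-\pi,\qquad\kappa_c=\mathbb E_cr_c .$$
Let $v=\sum_iv_i$ and $S=\sum_i\mathbb E_cv_i^2$. Then $S=\mathbb E_c[(\psi-\pi)v]$. Split this expectation using the weights $1-r_c$ and $r_c$. For the first part, use Cauchy–Schwarz, (3.2) and $\mathbb E_c(\psi-\pi)^2\le\pi$. For the second, use $|(\psi-\pi)v|\le n$. We obtain
$$S\le\sqrt{\pi(1+\lambda)S}+n\kappa_c,\qquad\text{and hence}\qquad S\le(1+\lambda)\pi+2n\kappa_c .$$

The contribution of $z$ to $I(X_i;Z\mid C=c)$ is $\mathbb E_c[(\pi+v_i)\log(1+v_i/\pi)]$. By Jensen's inequality, it is at most $\pi\log(1+\mathbb E_cv_i^2/\pi^2)$. By concavity, its average over $i$ is at most
$$\pi\log\Big(1+\frac{1+\lambda}{n\pi}+\frac{2\kappa_c}{\pi^2}\Big)\le\frac{1+\lambda}n+\sqrt{2\kappa_c},$$
where we used $\log(1+s+t)\le s+\sqrt t$. Summing over $z$ and averaging over $c$,
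$$\sum_iI(X_i;Z\mid C)\le k+k\lambda+nk\sqrt{2\kappa}\le\frac{3\varepsilon n}4 .$$

Finally, $I(\boldsymbol X;C)\le\Delta$, and $J(C)\le L(\theta)$ by (2.1). Therefore
$$L_k^*\le\sum_iI(X_i;Z)\le\sum_iI(X_i;C)+\sum_iI(X_i;Z\mid C)\le J(C)+\Delta+\frac{3\varepsilon n}4\le L(\theta)+\varepsilon n .\qquad∎$$

## F Proof of Theorem 10

**Two features, with $\lambda<1$ and $\lambda\log m\le1/2$.** This covers case 1, and case 2 with $\lambda<1/\sqrt k$.

Let $P^0$ be supported on the diagonal of $\{0,\dots,m\}^2$. It has mass $(1-\delta)/2$ on each of $(0,0)$ and $(1,1)$, and mass $\delta/(m-1)$ on each other diagonal cell. In the model $\theta^0$, class $1$ has weight $1-\delta$ and is uniform on $\{0,1\}^2$. Each class $c\ge2$ has weight $\delta/(m-1)$ and is concentrated on $(c,c)$.

Under $P^0$ we have $L(\theta^0)=H(w)$ and $F(\theta^0)=H(w)-\lambda\log m\ge-1/2$. Fix $\delta$ so small that $H(w)<0.1$ and the label $\mathbf 1\{X=0\}$ has $J>0.6$. By (2.1) and continuity, $L_k^*>0.6$ for all $P$ near $P^0$.

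Suppose that all parameters are within $\zeta$ of $\theta^0$. On each diagonal cell, the classes that do not cover it in $\theta^0$ have responsibility $O(\zeta^{2\beta})$. For data $P$, the next iterate is therefore within $O(\zeta^{2\beta}+\|P-P^0\|_1)$ of $\theta^0$. Since $2\beta>1$, this neighborhood is invariant when $\zeta$ is small and $P$ is close enough to $P^0$. Moreover $L\le0.2$ on it, because the diagonal terms of $L$ vary continuously and the others contribute at most $O(\|P-P^0\|_1)$.

Choose a positive model in the interior of this neighborhood with $F>-1$ under $P^0$. Then choose a positive $P$ so close to $P^0$ that this inequality persists. All nearby starts are admissible, and their orbits have $L\le0.2$.

**Two features, with $\lambda\ge1/\sqrt k$.** Let $q$ be a power of two with $k/4<q\le k/2$, and let $G$ be a $q\times q$ Hadamard matrix. On the alphabet $\{1,\dots,q\}\times\{\pm1\}$, put
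$$P\big((x,s),(y,t)\big)=\frac{1+st\,G_{xy}/2}{4q^2}.$$
The alphabet has at most $k$ symbols, so $P$ is a $k$-class model and $L_k^*=I(X;Y)=\log2-H_2(1/4)>0.13$.

On centered functions, conditional expectation from one feature to the other has norm $1/(2\sqrt q)<\lambda$. The linear map in (3.1) thus has spectral radius $\beta(1+1/(2\sqrt q))<1$. All starts near the uninformative model converge to it, and there $L=0$.

**Three features.** Let $P(\boldsymbol x)=(1+x_1x_2x_3/2)/8$ on $\{\pm1\}^3$. Conditioning on $(X_1,X_2)$ shows that $P$ is a four-class model, so $L_k^*=\log2-H_2(1/4)>0.13$. The features are pairwise independent, so the linear map in (3.1) is $\beta$ times the identity. Again the uninformative model attracts a neighborhood. ∎

## G Proof of Theorem 11

For an $m$-class model $Q$, write $Q^\varepsilon=(1-\varepsilon)Q+\varepsilon U$. The function $\log Q^\varepsilon$ takes values in an interval of length $\log(K^2/\varepsilon)$. Changing each of the $m(2K+1)$ parameters by at most $\zeta=\varepsilon^2/(18mK^2)$ changes it by at most $3m\zeta K^2/\varepsilon=\varepsilon/6$.

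Apply Hoeffding's inequality with accuracy $\varepsilon/3$ to a $\zeta$-net of at most $(1+1/\zeta)^{m(2K+1)}$ models. The uniform part of $\hat P$ changes each expectation by at most $\log(K^2/\varepsilon)/N\le\varepsilon/3$. So, for large enough $C_0$, with probability at least $0.99$,
$$\big|\mathbb E_{\hat P}\log Q^\varepsilon-\mathbb E_P\log Q^\varepsilon\big|\le\varepsilon\qquad\text{for all $m$-class models }Q.$$

Let $Q_*$ be the best $k$-class model for $P$. Then $Q_*^\varepsilon$ has $k+1$ classes. Since $\hat P$ is positive, Theorem 7 or 8 gives $\mathbb E_{\hat P}\log\hat Q\ge\mathbb E_{\hat P}\log Q_*^\varepsilon-\varepsilon$ almost surely. Using $\log Q^\varepsilon\ge\log Q-2\varepsilon$ twice, we conclude that
$$\mathbb E_P\log\hat Q^\varepsilon\ge\mathbb E_{\hat P}\log\hat Q-3\varepsilon\ge\mathbb E_{\hat P}\log Q_*^\varepsilon-4\varepsilon\ge\mathbb E_P\log Q_*-7\varepsilon .\qquad∎$$
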